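# Getting Below the Parameter Count with Random Pruning: From Sparsity to Entropy and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruned network keeps its accuracy down to a critical density, which is often explained through ranks, linear regions, or the number of parameters. We determine this density up to constant factors when a dense $n\times n$ layer is replaced by $L$ sparse linear layers of width $O(n)$. It is set by a different quantity: the entropy $\Phi=\sum_l p_l\log(1/p_l)$ of the layer densities. Once $\Phi$ exceeds a constant, a single random mask can be fine-tuned to every matrix with relative error $e^{-\Omega(\Phi)}$ in operator norm. The exponent has the optimal order even among masks chosen with knowledge of the target. When $\Phi$ is below a smaller constant, all such masks fail on most targets. In particular, a random mask with only $O(n^2/\log L)$ weights approximates all $n\times n$ matrices to any fixed accuracy. Rectifier networks inherit the construction, and they can improve the order of the exponent only with exponentially many linear regions.

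## 1 Introduction

A pruned network holds information in two places: the mask, which says which connections remain, and the values of the remaining weights. Much of the effort in pruning goes into the mask. In this paper, we show that in a deep network the values can hold as much as a well-chosen mask, and we use that to locate the density at which accuracy is lost.

On the side of the mask, the evidence is mixed. Carefully selected sparse subnetworks can be trained to full accuracy [5], yet random masks with suitable layer densities are often competitive [9]. Kumar et al. [8] propose that selecting a mask amounts to having more parameters, since a mask of density $p$ holds about $\log(1/p)$ bits per remaining weight.

Classical constructions use exactly this resource. Following Lupanov [10], every $n\times n$ matrix can be approximated by a product of sparse matrices with $O(n^2/\log n)$ nonzero entries, as developed by Müller et al. [13]. Frerix and Bruna [6] prove a lower bound of that order for products of plane rotations. In these constructions, the positions of the nonzero entries depend on the matrix.

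The known guarantees for masks fixed in advance show no such saving. The universal sparse products of Dao et al. [3] cost an additional logarithmic factor, which cancels it. Gadhikar et al. [7] show that a randomly pruned network can represent a dense one, but it must be so much wider that it has more weights than its target. That raises a first question: **can a mask drawn blindly replace a dense layer with far fewer weights than that layer has?**

On the side of the weights, experiments show that accuracy falls abruptly past some level of sparsity [2, 15]. Cai et al. [2] attribute the fall to a loss of model complexity. They assume that each weight of layer $l$ survives with probability $p_l$, extend the bound on linear regions of Serra et al. [17] through the ranks of the pruned matrices, and choose densities that maximize the bound. This works well in their experiments, although they caution that another factor might drive both accuracy and linear regions. That raises a second question: **which function of the layer densities determines the accuracy that fine-tuning can reach?**

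We answer both questions in the pruning model of [2], for the task of reproducing a dense layer. The paper makes the following contributions:

(i) We prove that a random mask approximates every matrix with error $e^{-\Omega(\Phi)}$, where $\Phi=\sum_l p_l\log(1/p_l)$ (Sections 3 to 5). We know of no earlier fixed supports, random or designed, for which products with $o(n^2)$ nonzero entries approximate all matrices.

(ii) We prove a matching lower bound for masks chosen after seeing the target, and we show that accuracy collapses when $\Phi$ falls below a constant (Section 6). With equal densities, the critical density has order $1/(L\log L)$, whereas counting parameters predicts $1/L$.

(iii) We extend the lower bound to rectifier networks, in which $R$ linear regions can improve it by a factor of at most $R^{O(1/n)}$ (Section 6).

Rectifier networks are known to beat parameter counts in other problems by extracting bits from very precise weights [1, 21]. Our construction has a single linear region, and its weights have $O(\log n)$ bits.

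## 2 Notation

We fix an integer $K\ge 24$. Our networks have $n$ inputs, $n$ outputs, hidden layers of width $N=Kn$, and weight matrices $W^1,\dots,W^L$. A *linear network* computes $x\mapsto W^L\cdots W^1x$. A *rectifier network* also has biases and applies the ReLU in each hidden layer. Its *linear regions* are the full-dimensional sets of inputs that activate the same neurons. On a bounded domain, every linear network is a rectifier network with one linear region: large biases keep all neurons active, and the next layer subtracts them.

A *random mask* keeps each entry of $W^l$ independently with probability $p_l$, the *density* of layer $l$. *Fine-tuning* means choosing any values for the entries kept. With $\varphi(x)=x\log(1/x)$ and $\varphi(0)=0$, the *budget* and the *entropy* of the densities are

$$\alpha=\sum_{l=1}^L p_l,\qquad \Phi=\sum_{l=1}^L\varphi(p_l).$$

The expected number of weights is at most $\alpha N^2$.

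We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The rotation group $SO(n)$ carries the Haar measure. The positive constants $c$ and $C$ depend only on $K$ and may change between appearances, and $n$ is sufficiently large.

We use four standard facts.

**(F1)** A random bipartite graph with $r$ vertices per side and density $p$ lacks a perfect matching with probability at most $4r^2e^{-pr/2}$. This follows from Hall's theorem and a union bound.

**(F2)** If $F$ is $\Lambda$-Lipschitz on $SO(b)^k$ for the $\ell_2$-sum of Frobenius distances, then $\Pr(F\ge \mathbb EF+t)\le \exp(-(b-2)t^2/24\Lambda^2)$ [12, Theorem 5.17].

**(F3)** A standard Gaussian $r\times r'$ matrix $G$ has $\mathbb E\|G\|^2\le C(r+r')$. If a finite set $\mathcal T$ has pairwise Frobenius distances at least $\delta$, then $\mathbb E\max_{T\in\mathcal T}\langle G,T\rangle\ge c\delta\sqrt{\log|\mathcal T|}$ by Sudakov's inequality [19].

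**(F4)** Removing from $\mathbb R^S$ the zero sets of $r\ge S$ polynomials of degree at most $d$ leaves at most $2(4edr/S)^S$ connected components [20].

## 3 The Critical Density of Pruned Neural Networks

We assume throughout that

$$p_l\ge \frac{C\log n}{n}\ \text{ for all } l,\qquad \alpha\le c. \tag{1}$$

The first condition is, up to a constant, what keeps every input connected. The second puts us below the parameter count of a dense layer. Before stating the results, we informally review the factors involved.

**(i) The Rank:** By (F1), all layers can have full rank with high probability. The bound of [2] is then $1-o(1)$ times its value for the unpruned network. Hence, that bound does not distinguish among the densities allowed by (1).

**(ii) The Parameter Count:** A mask with fewer than $n^2$ weights represents only a set of matrices of measure zero. By the Borsuk–Ulam argument of [4], any continuous rule for choosing its weights confuses some nonzero $A$ with $-A$. A positive result must therefore be approximate and use a discontinuous rule.

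**(iii) The Effect of Depth:** In a well-mixed product of $\Delta$ rotations, relative changes of size $\Delta^{-1/2}$ in the factors add up to a change of constant size. Each parameter then has about $\sqrt\Delta$ distinguishable values, and so it holds on the order of $\log\Delta$ bits.

**(iv) The Cost of Mixing:** Mixing takes dense matrices, which would cost more weights than we save. However, many parts of the target can share the same mixing matrices, and fast matrix multiplication applies one matrix to many vectors at a discount.

**(v) The Choice of Mask:** Choosing the mask adds about $\log(1/p)$ bits per weight. Near the critical density, the depth is $p^{-1+o(1)}$, so (iii) already provides as many.

**Theorem 1.** *Assume (1) and $\Phi\ge C$. With probability at least $1-1/n$, the random mask has the following property. For every $n\times n$ matrix $A$ with $\|A\|\le1$, it can be fine-tuned so that*

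$$\|A-W^L\cdots W^1\|\le e^{-c\Phi}.$$

*The weights can be taken to be fixed-point numbers with $O(\log n)$ bits.*

A random mask keeps at most $2p_lN^2$ entries in layer $l$ with high probability. The converse allows that many entries in any positions.

**Theorem 2.** *Assume (1). For all but a fraction $e^{-cn^2}$ of the matrices $A\in SO(n)$, the following hold for all networks in which each $W^l$ has at most $2p_lN^2$ nonzero real entries.*

*(a) If a rectifier network $f$ has $R$ linear regions in the unit ball, then*

$$\max_{\|x\|\le1}\|f(x)-Ax\|\ge e^{-C(1+\Phi)}R^{-C/n}.$$

*In particular, $\|A-W^L\cdots W^1\|\ge e^{-C(1+\Phi)}$.*

*(b) If $\Phi\le c$, then $\|A-W^L\cdots W^1\|\ge 1-e^{-c/\alpha}$.*

The zero matrix has error $1$, so (b) describes a nearly complete loss of accuracy when $\alpha$ is small. For a given budget, $\Phi/\alpha$ equals $\log(1/\alpha)$ plus the Shannon entropy of the shares $p_l/\alpha$. It is therefore largest when all layers have the same density, which gives the following.

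**Corollary 1.** *Let $C\le L\le n/\log^3n$ and $L^{-c}\le\varepsilon\le1/2$, and set*

$$p^*=\frac{\log(1/\varepsilon)}{L\log L}.$$

*At uniform density $Cp^*$, with probability at least $1-1/n$, a randomly pruned linear network approximates every matrix to relative error $\varepsilon$. At uniform density $cp^*$, no choice of masks reaches that error for most rotations.*

*Proof.* Take density $p=\kappa p^*$ for a constant $\kappa$. With suitable constants in the hypotheses, (1) holds and $L^{-2}\le p\le L^{-1}$. Thus $\kappa\log(1/\varepsilon)\le\Phi\le2\kappa\log(1/\varepsilon)$. For large $\kappa$, apply Theorem 1. For small $\kappa$, either Theorem 2(b) gives error above $1/2$, or $\Phi\ge c$ and Theorem 2(a) gives error at least $e^{-C\Phi}>\varepsilon$. ∎

**Corollary 2.** *Consider dense rectifier networks with $d$ weight matrices of size $n\times n$ and norm at most $1$, whose inputs and hidden outputs have norm at most $\rho$. Take $L$ and $\varepsilon$ as above, and replace each matrix by $L$ randomly pruned layers of density $Cp^*$. The result has $O(dn^2\log(1/\varepsilon)/\log L)$ weights in expectation. With probability at least $1-d/n$, it approximates each such network uniformly within $((1+\varepsilon)^d-1)\rho$.*

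*Proof.* Apply Corollary 1 to each matrix and keep the inserted neurons active. Since the ReLU is $1$-Lipschitz, the error after $i$ original layers satisfies $e_i\le(1+\varepsilon)e_{i-1}+\varepsilon\rho$. ∎

## 4 Storing More in Each Weight

We first work without masks. A *register* holds a vector in $\mathbb R^g$. An *instruction* multiplies one register by an arbitrary $g\times g$ matrix and adds the result to another. A *program* for a matrix $M$ is a sequence of instructions that adds $Mx$ to the output registers, where $x$ is held in the input registers. It never writes to the input or reads the output, and its other registers start at zero. A program with $t$ instructions needs at most $t$ such work registers.

The direct program for an $mg\times mg$ matrix has $m^2$ instructions. We will save a factor of $\log m$ for every $g$. For large $g$, the choice of registers holds a negligible amount of information, so the saving must come from the values.

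In this section, $\Delta$ is a sufficiently large power of two, $g\ge1$ is arbitrary, and

$$s=\Delta^{16},\qquad b=sg,\qquad h=b/\Delta^3,\qquad m=\Delta^{25}.$$

**Lemma 1.** *There are $H_1,\dots,H_\Delta\in SO(b)$ and a finite set $\mathcal T$ of matrices of the form*

$$T=D_1H_1D_2H_2\cdots D_\Delta H_\Delta,$$

*where each $D_a$ is block diagonal with $\Delta^3$ blocks in $SO(h)$, such that a standard Gaussian $b\times b$ matrix $G$ satisfies*

$$\mathbb E\max_{T\in\mathcal T}\langle G,T\rangle\ge c\,b^{3/2}\frac{\sqrt{\log\Delta}}{\Delta}.$$

*Proof.* We begin with an alphabet of blocks. The skew-symmetric $h\times h$ matrices form a space of dimension $d=h(h-1)/2$. By (F3) and Markov's inequality, at least half of its Frobenius ball of radius $c\sqrt h$ lies in $\{\|X\|\le1/4\}$. Comparing volumes, a maximal $3\sqrt{h/\Delta}$-separated subset of the latter set has at least $\frac12(c\sqrt\Delta/3)^d\ge\Delta^{d/4}$ elements. For $X,Y$ in that subset, the power series gives

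$$\|e^X-e^Y\|_F\ge(2-e^{1/4})\|X-Y\|_F\ge\tfrac23\|X-Y\|_F.$$

The exponentials thus form an alphabet of $q\ge\Delta^{d/4}$ rotations. Any two are at squared Frobenius distance at least $4h/\Delta$ and at operator distance at most $1/2$.

A word of length $\Delta^4$ over this alphabet specifies $D_1,\dots,D_\Delta$. Greedy selection gives at least $(\sqrt q/2)^{\Delta^4}$ words that pairwise differ in at least half of their positions. Since $d\Delta^4\ge b^2/(4\Delta^2)$, we may keep exactly $\Delta^{b^2/(64\Delta^2)}$ of them. Two distinct words satisfy

$$\sum_a\|D_a-D_a'\|_F^2\ge\frac{\Delta^4}{2}\cdot\frac{4h}{\Delta}=2b.$$

Now draw the $H_a$ independently from $SO(b)$, and let $T,T'$ correspond to two distinct words. Using $\mathbb E\,H^TYH=(\operatorname{tr}Y/b)I$ for $H_1,H_2,\dots$ in turn,

$$\mathbb E\frac{\langle T,T'\rangle}{b}=\prod_a\frac{\langle D_a,D_a'\rangle}{b}=\prod_a\Big(1-\frac{\|D_a-D_a'\|_F^2}{2b}\Big)\le\frac1e,$$

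where the last step uses that every factor is nonnegative.

The function $\langle T,T'\rangle/b$ is $2\sqrt{\Delta/b}$-Lipschitz in $(H_1,\dots,H_\Delta)$. By (F2), it exceeds $1/2$ with probability at most $\exp(-cb^2/\Delta)$. There are at most $\exp(b^2\log\Delta/(32\Delta^2))$ pairs of words. For large $\Delta$, some choice of the $H_a$ therefore gives $\|T-T'\|_F^2\ge b$ for all pairs. Sudakov's inequality finishes the proof. ∎

The next proof refines a residual greedily, as in [13]. It also uses Strassen's algorithm [18] to make many copies of a linear map cheaper, an idea that goes back at least to Paul [14].

**Lemma 2.** *For every $mg\times mg$ matrix $M$, some program with at most $Cm^2/\log m$ instructions computes a matrix $\widehat M$ with*

$$\|M-\widehat M\|_F^2\le\tfrac34\|M\|_F^2.$$

*Proof.* Divide $M$ into square tiles of side $B=\Delta b$. There are $(m/\Delta s)^2=s$ tiles. Each has a residual $Y$, initially the tile itself, which we reduce in rounds.

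At the start of a round, we check whether the $b$ largest singular values of $Y$ account for more than half of $\|Y\|_F^2$. If so, we subtract that rank-$b$ part and *retire* the tile. Computing this part through its two factors takes $2\Delta s^2$ instructions, so all retirements together take at most $2\Delta^{49}$.

**Correlation with one tile.** Let $Y$ be a residual that is not retired. Let $P,Q$ be independent $B\times b$ matrices with independent Gaussian entries of mean $0$ and variance $1/B$, and set

$$Z(Y)=\max_{T\in\mathcal T}\langle Y,PTQ^T\rangle.$$

Given $Q$, the matrix $P^TYQ$ is distributed as $G\Gamma/\sqrt B$, where $\Gamma=(Q^TY^TYQ)^{1/2}$. The law of $\Gamma$ is invariant under orthogonal conjugation, so $\mathbb E\Gamma=(\mathbb E\|YQ\|_*/b)I$. Jensen's inequality gives

$$\mathbb EZ(Y)\ge\frac{\mathbb E\|YQ\|_*}{b\sqrt B}\;\mathbb E\max_{T\in\mathcal T}\langle G,T\rangle. \tag{2}$$

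Let $Y'$ be $Y$ with its $b$ largest singular values removed, and let $v=\|Y'\|_F^2\ge\|Y\|_F^2/2$. The singular values $\sigma_i$ of $Y'$ satisfy $\sigma_i^2\le v/b$. For $X=\sqrt B\,Y'Q$, Gaussian moments give

$$\mathbb E\|X\|_F^2=bv,\qquad \mathbb E\operatorname{tr}\big[(X^TX)^2\big]=bv^2+b(b+1)\sum_i\sigma_i^4\le3bv^2.$$

Hölder's inequality yields $(bv)^3\le(\mathbb E\|X\|_*)^2\cdot3bv^2$, so $\mathbb E\|X\|_*\ge b\sqrt{v/3}$. Moreover, $\|YQ\|_*\ge\|Y'Q\|_*$, because $Y'$ is an orthogonal projection applied to $Y$. By (2) and Lemma 1,

$$\mathbb EZ(Y)\ge\theta\sqrt b\,\|Y\|_F,\qquad\text{where }\theta=c\frac{\sqrt{\log\Delta}}{\Delta^2}.$$

**Progress in one round.** Take the maximizing $T$ and $\lambda=\mu\theta\|Y\|_F/\sqrt b$, for a small constant $\mu$. Then

$$\|Y-\lambda PTQ^T\|_F^2\le\|Y\|_F^2-2\lambda Z(Y)+\mu^2\theta^2\|P\|^2\|Q\|^2\|Y\|_F^2. \tag{3}$$

Since $\mathbb E\|P\|^2\|Q\|^2\le C$, the right side has mean at most $(1-\mu\theta^2)\|Y\|_F^2$. Sum it over the remaining tiles, and fix one pair $P,Q$ for which the sum is at most its mean. Subtract $\lambda PTQ^T$ from each tile, with its own $\lambda$ and $T$, unless that would increase its norm.

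For later use, this choice and $Z(Y)\le\sqrt b\,\|P\|\|Q\|\|Y\|_F$ force $\|P\|\|Q\|\le2/(\mu\theta)$, unless all remaining residuals are zero. After rescaling, we may assume $\|P\|,\|Q\|\le C\Delta$.

After $C\Delta^4/\log\Delta$ rounds, the remaining tiles have total squared residual at most $\|M\|_F^2/4$. The retired tiles have at most $\|M\|_F^2/2$. This proves the error bound.

**Cost of one round.** The block diagonal factors are specific to each tile. Applying them directly takes $s\cdot\Delta^4\cdot(h/g)^2=\Delta^{46}$ instructions.

The matrices $Q^T,H_1,\dots,H_\Delta,P$ are shared by all tiles. They consist of $3\Delta$ matrices of size $b\times b$, each applied to at most $s$ vectors. Each such application multiplies an $s\times s$ array of known $g\times g$ matrices by an $s\times s$ array of registers. Strassen's identities do not require commutativity, so it takes $O(s^{\log_27})\le O(\Delta^{45})$ instructions. Summing and scaling the results takes $O(\Delta s^2)$ more.

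A round thus takes $O(\Delta^{46})$ instructions, and the program takes $O(\Delta^{50}/\log\Delta)=O(m^2/\log m)$. ∎

## 5 Fine-Tuning Randomly Pruned Networks

We now run these programs inside a random mask. A layer of density $p$ has on the order of $pn^2$ weights. The next lemma lets it execute one instruction with that many entries, up to a constant.

**Lemma 3.** *Let $n$ be a power of two and $g=n/2^i\ge n^{3/4}/12$, with $i\ge3$. Consider three randomly pruned layers connecting $g$, $n$, $n$, and $g$ neurons. Suppose that all densities are at least $n^{-1/2}/2$ and that the middle density $p$ is at least $16\cdot4^{-i}$. With probability at least $1-n^{-10}$, every $g\times g$ matrix $M$ is the product of these layers for some weights of magnitude at most $n^C(1+\|M\|)$.*

*Proof.* Divide the second set of $n$ neurons into $2^i$ groups of size $g$. By (F1), each group has a perfect matching to the outputs, to which we give unit weights. Each output $j$ then sums a private set of $2^i$ neurons.

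The number of neurons in the first set of $n$ that are adjacent to this private set is binomial, with mean at least $\frac n2\min\{1,2^ip\}\ge4g$. By Chernoff's bound, we can select a set $I_j$ of $2g$ of them for every $j$. The events so far fail with probability at most $\exp(-n^c)$.

Put independent standard Gaussian weights on the first layer. The resulting $n\times g$ matrix $F$ is independent of the sets $I_j$. We bound the least singular value of its submatrix $F_j$ with rows $I_j$ through distances between columns and subspaces, as in [16].

Fix one column of $F_j$ and condition on the others. The projection onto their orthogonal complement has trace at least $g$, so at least $2g/3$ of its $2g$ diagonal entries are at least $1/4$. Except with probability $\exp(-n^c)$, the fixed column has an unpruned entry in one of these positions. Conditioning on everything except the value of that entry, the column is within $n^{-20}$ of the span of the others with probability at most $2n^{-20}$.

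By a union bound, with the stated probability every $F_j$ has least singular value at least $n^{-21}$ and all entries of $F$ have magnitude at most $n$. Fix such an $F$. Write row $j$ of $M$ as a linear combination of the rows of $F_j$ with coefficients of least norm. Put the coefficient of $u\in I_j$ on one connection from $u$ to the private set of $j$, and set all unused weights to zero. ∎

*Proof of Theorem 1.* We proceed in five steps.

**Step 1: Merging very sparse layers.** Take two disjoint sets of $12n$ neurons in each hidden layer, called left and right. By (1), $L\le n$. By (F1), with probability $1-O(n^{-2})$ every inner layer has a perfect matching from left to left and another from right to right. The first and last layers only copy the input in and the result out, also along matchings. The resulting permutations of coordinates can be absorbed into $A$.

Cut the inner layers into consecutive stretches, ending each as soon as its densities sum to some $q\ge n^{-1/2}$. During a stretch, we carry a vector along the left matchings and accumulate a new vector along the right matchings, using the connections from left to right. The sides swap roles in the next stretch. Leftover layers at the end just carry the result.

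The crossing connections are independent of the matchings. Hence, the stretches act as independent randomly pruned $12n\times12n$ layers, each of density $p'=1-\prod(1-p_l)\in[q/2,q]$. All layers of a stretch except its last have total density below $n^{-1/2}$, so

$$\sum_{l\text{ in the stretch}}\varphi(p_l)\le n^{-1/2}\log n+\varphi(q)\le3\varphi(q)\le6\varphi(p').$$

The merged layers therefore have budget at most $\alpha$ and entropy at least $(\Phi-3)/6$.

From now on we work with the merged layers. We also pad $A$ with zeros and replace $n$ by the next power of two. The width is then at least $6n$, and all densities are at least $n^{-1/2}/2$.

**Step 2: Turning layers into instructions.** Reserve $n$ neurons of each layer as scratch space for Lemma 3. Use $5n$ others as memory: $n$ for the input, $2n$ for intermediate results, $n$ for the output, and $n$ for work registers.

Divide the memory into consecutive groups whose common size is a power of two in $[n^{2/3},2n^{2/3})$. By (F1), with probability $1-\exp(-n^c)$ each layer matches each group to itself. After relabeling neurons within groups, every layer can copy the memory unchanged. It can also erase any part of it.

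Group the layers into disjoint consecutive triples, called *slots*. A slot with middle density $p$ has *class* $i$ if $i$ is the least integer with $16\cdot4^{-i}\le p$, and its *capacity* is $i4^{-i}\ge c\varphi(p)$. One of the three possible alignments of the triples gives total capacity at least $c\Phi-C$.

For class $i$, the registers are the aligned intervals of memory of size $g_i=n/2^i$. Since $g_i\ge n^{3/4}/12$, they are unions of groups and are unaffected by the relabeling. Apply Lemma 3 to every slot and every pair of its registers. With probability $1-O(n^{-2})$, each slot of class $i$ can execute any instruction on registers of size $g_i$.

These events do not depend on $A$, and together they have the probability required by the theorem. The rest of the proof is deterministic.

**Step 3: Approximation in Frobenius norm.** Split the slots into an earlier and a later *phase*, each of capacity at least $c\Phi$. Let $J=\log_2n$ and $k_j=n/2^j$ for $0\le j\le J$. Numbering the intermediate memory from zero, reserve positions $k_j,\dots,2k_j-1$ for a vector $y_j$.

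We claim that, for $\eta=e^{-c\Phi}$, every $k_j\times n$ matrix $V_j$ has an approximation $\widehat V_j$, depending only on $j$ and $V_j$, such that

$$\|V_j-\widehat V_j\|_F\le\eta\|V_j\|_F \tag{4}$$

and the first phase can compute all the vectors $y_j=\widehat V_jx$.

Let the phase have $\nu_i$ slots of class $i$, and fix a large constant $i_*$. Call class $i$ *rich* if $i\ge i_*$ and $\nu_i\ge2^{7i/4}$. The other classes have total capacity at most $i_*\alpha+\sum_i i2^{-i/4}\le C$. Since $\Phi$ is large,

$$\sum_{i\text{ rich}}\nu_i\,i\,4^{-i}\ge c\Phi. \tag{5}$$

Let $i_0$ be the least rich class and $r=\lfloor i_0/2\rfloor$. The matrices $V_j$ with $j>r$ fit together in one $k_r\times n$ matrix. We compute it exactly with $2^{2i_0-r}\le\nu_{i_0}/2$ slots of class $i_0$.

For each rich $i$, let $m_i$ be the largest value of $m$ allowed in Lemma 2 with $m_i\le2^{i/4}$. Its programs have at most $t_i$ instructions, where $t_i\le Cm_i^2/i\le2^{i/2}$. A *job* is a run of $t_i$ successive slots of class $i$. To each $j\le r$, assign

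$$\left\lfloor 2^{-j-2}\nu_i/t_i\right\rfloor\ge2^{-j-3}\nu_i/t_i$$

jobs of class $i$. The inequality holds because $j\le i/2$ and the class is rich. These jobs use at most half of the slots of the class.

To approximate $V_j$, consider its jobs in any order. For a job of class $i$, divide the current residual into squares of side $m_ig_i$, which is a power of two no larger than $k_r$. There are $2^{-j}4^i/m_i^2$ squares. Applying Lemma 2 to the square of largest norm multiplies the squared norm of the residual by at most $1-2^{j-2}m_i^24^{-i}$. After all the jobs assigned to $j$, that squared norm has been multiplied by at most

$$\exp\Big(-\sum_{i\text{ rich}}\frac{\nu_i\,m_i^2\,4^{-i}}{32\,t_i}\Big)\le e^{-c\Phi},$$

by (5). This proves (4).

Jobs only read the input and add to the vectors $y_j$, so their order in the network is immaterial and different classes may interleave. Each class has its own work registers, erased after each job. These fit because $\sum_{i\ge i_*}t_ig_i\le n\sum_{i\ge i_*}2^{-i/2}\le n$, and allocating them by decreasing size keeps them aligned. This proves the claim.

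In the same way, the second phase can compute $\sum_j\widehat U_jy_j$, where $\widehat U_j$ approximates any given $n\times k_j$ matrix $U_j$ as in (4).

**Step 4: Approximation in operator norm.** We repeatedly keep the large singular values of the error and approximate them again. This is a matrix analogue of the truncation scheme of Lyubarskii and Vershynin [11].

Set $E_0=A$. Given $E_j$, let $A_j$ be its truncation to the $k_j$ largest singular values. Factor $A_j=U_jV_j$ with $\|U_j\|_F^2=\|V_j\|_F^2=\|A_j\|_*$, and set

$$E_{j+1}=A_j-\widehat U_j\widehat V_j=(U_j-\widehat U_j)V_j+\widehat U_j(V_j-\widehat V_j).$$

Since $\|XY\|_*\le\|X\|_F\|Y\|_F$, we have $\|E_{j+1}\|_*\le3\eta\|E_j\|_*$, and thus $\|E_j\|_*\le(3\eta)^jn$. It follows that

$$\|E_j-A_j\|\le\|E_j\|_*/k_j\le(6\eta)^j,\qquad \|E_{J+1}\|\le(6\eta)^{J+1}.$$

The network computes $\sum_j\widehat U_j\widehat V_j$. Because $A_0=A$, its error is

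$$\Big\|\sum_{j=1}^J(E_j-A_j)+E_{J+1}\Big\|\le\sum_{j\ge1}(6\eta)^j\le12\eta.$$

This is at most $e^{-c\Phi}$ after decreasing $c$.

**Step 5: Rounding.** We first check that all partial products $W^{l'}\cdots W^l$ have norm at most $\Lambda=n^C$. An entry of such a product is the change at one neuron caused by a unit change at an earlier one.

Call each matrix multiplication within a round of Lemma 2 a *stage*. Treat each exact or rank-$b$ product as a round with a single stage. All instruction matrices have norm at most $n^C$. A stage has at most $n^C$ paths between registers, each using at most two matrices other than $\pm I$. Hence, any part of a stage amplifies a change by at most $n^C$.

A change travels through at most one round per phase along any path. It crosses stages in full, except where it starts and where it is observed. Full stages are orthogonal, apart from $Q^T$ and $\lambda P$, which have polynomial norms. Summing over the at most $n^2$ pairs of rounds gives a polynomial bound. Incomplete slots and stretches at the two ends add another polynomial factor, by Lemma 3.

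Rounding each nonzero weight by at most $\delta$ now changes the full product by at most $\Lambda((1+\Lambda N\delta)^L-1)$. This is at most $1/n$ for $\delta=n^{-C}$. Since $\Phi\le\alpha\log n$, the extra error is absorbed by decreasing $c$ once more. ∎

## 6 Counting What Pruned Networks Can Represent

The weights in Theorem 2 are unbounded, so we count sign patterns, following Warren [20]. We need a version of (F4) that accounts for the number of weights in each layer.

**Lemma 4.** *Divide $S$ real variables into blocks of sizes $z_l\ge1$. Any $r\ge S$ polynomials that are affine in each block take at most $\prod_l(Cr/z_l)^{z_l}$ sign patterns in $\{-,+\}^r$.*

*Proof.* Choose a point for each pattern, and a cube $(-\rho,\rho)^S$ containing all these points. Replace each variable of block $l$ by $\rho\,\chi_l(y)$, where $y$ is a new variable and $\chi_l$ is the Chebyshev polynomial of degree $z_l$. The polynomials now have degree at most $S$. Add the $2S$ polynomials $\chi_l(y)\pm1$.

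The set $\{|\chi_l|<1\}$ consists of $z_l$ disjoint open intervals, each mapped onto $(-1,1)$. Every chosen point therefore has $\prod_lz_l^{z_l}$ preimages. All preimages of all chosen points lie in different components of the complement of the zero sets. By (F4), there are at most $2(4e(r+2S))^S$ components. ∎

For $k=\gamma n$ with $0\le\gamma\le c$, let $\mathcal S_k$ consist of the matrices of norm at most $2$ that have the form $W^L\cdots W^1+UV$. Here the $W^l$ are as sparse as in Theorem 2, $U$ is $n\times k$, and $V$ is $k\times n$.

**Lemma 5.** *If $0<\delta\le1$ and $\mathcal X\subseteq\mathcal S_k$ has pairwise Frobenius distances at least $\delta\sqrt n$, then*

$$\log|\mathcal X|\le Cn^2\big(\Phi+\varphi(\gamma)+(\alpha+\gamma)\log(2/\delta)\big).$$

*Proof.* Let $H=\log|\mathcal X|$. The vectors $(T/(2\sqrt n),1)$ for $T\in\mathcal X$ have pairwise angles at least $\delta/4$. A random hyperplane through the origin separates any two of them with probability at least $\delta/13$. By a union bound, some $r=\lceil26H/\delta\rceil+N^2$ affine functions give distinct sign patterns, with no zero signs, to the elements of $\mathcal X$.

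Give layer $l$ a block of $z_l=\lceil2p_lN^2\rceil\le3p_lN^2$ variables. If $k>0$, add two blocks of $nk$ variables for $U$ and $V$. The total is $S\le N^2/2$, and there are at most $\prod_l(eN^2/z_l)^{z_l}$ masks. For each mask, the $r$ functions become polynomials that are affine in each block. Lemma 4 gives

$$H\le2\sum_lz_l\log\frac{N^2}{z_l}+S\log\frac{Cr}{N^2}\le2\sum_lz_l\log\frac{N^2}{z_l}+S\log\frac C\delta+\frac{SH}{N^2}.$$

The last term is at most $H/2$. Substituting the block sizes proves the lemma. ∎

*Proof of Theorem 2.* Draw $A$ from $SO(n)$.

**(a)** For any fixed $T_0$ and $\delta<1/4$, we claim that

$$\Pr\big(\|A-T_0\|_F\le2\delta\sqrt n\big)\le2^n(4\delta)^{n^2/12}. \tag{6}$$

On this event, at least $n/4$ of the first $\lceil n/2\rceil$ columns of $A$ are within $4\delta$ of the corresponding columns of $T_0$. Given the preceding columns, each is uniform on the unit sphere of a space of dimension $d\ge n/2$. It thus lies in a given ball of radius $4\delta$ with probability at most $(4\delta)^{d-1}\le(4\delta)^{n/3}$. A union bound over sets of columns proves (6).

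Take $k=\gamma n$ with $\gamma$ of constant order, and with $\gamma$ and $\alpha$ so small that $C(\alpha+\gamma)\le1/24$ in Lemma 5. Apply (6) to each element of a maximal $\delta\sqrt n$-separated subset of $\mathcal S_k$, where $\delta=e^{-C(1+\Phi)}$ and $C$ is large. Except with probability $e^{-n^2}$,

$$\|A-T\|>\delta\quad\text{for all }T\in\mathcal S_k. \tag{7}$$

Suppose that (7) holds and that $f$ has error $\varepsilon$ on the unit ball. Some linear region covers at least a fraction $1/R$ of the ball. There, $f(x)=Tx+u$, where $T$ is the product of the weight matrices with the rows of inactive neurons set to zero.

Let $\sigma$ be the $k$-th largest singular value of $T-A$. Correcting $T$ by a matrix of rank at most $k$ brings it within $\sigma$ of $A$, so (7) gives $\sigma>\delta$.

On the region, $\|(T-A)x+u\|\le\varepsilon$. Its projection onto the top $k$ right singular vectors of $T-A$ therefore lies in a ball of radius $\varepsilon/\sigma$. The product of the unit balls in dimensions $k$ and $n-k$ lies in the $n$-dimensional ball of radius $\sqrt2$. Comparing volumes,

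$$1/R\le2^{n/2}(\varepsilon/\sigma)^k.$$

Hence $\varepsilon\ge\delta\,2^{-1/(2\gamma)}R^{-1/(\gamma n)}$, as required.

**(b)** Let $\delta=e^{-c/\alpha}$, and suppose that $T=W^L\cdots W^1$ has $\|A-T\|\le1-\delta$. Then $\det T>0$ and the singular values of $T$ lie in $[\delta,2]$. Write its polar decomposition as $T=OP$ with $O\in SO(n)$.

Let $v$ be a complex unit eigenvector of $A^TO$ with eigenvalue $e^{i\omega}$. Then $v^*A^TTv=e^{i\omega}v^*Pv$. The left side has positive real part because $\|I-A^TT\|<1$. Thus $\cos\omega>0$, which implies $\cos\omega-\frac12\cos2\omega\ge\frac12$. Summing over the eigenvalues gives

$$F(A^TO)\ge n/2,\qquad\text{where }F(X)=\operatorname{tr}X-\tfrac12\operatorname{tr}X^2.$$

On $SO(n)$, the function $F$ is $2\sqrt n$-Lipschitz and has mean $-1/2$.

Take a maximal $(\delta/16)\sqrt n$-separated set among the matrices of $\mathcal S_0$ with positive determinant and singular values at least $\delta$. Let $T_0=O_0P_0$ be an element nearest to $T$. The symmetric part of $I-O^TO_0$ is positive semidefinite with trace $\|O-O_0\|_F^2/2$, so

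$$\langle T-T_0,O-O_0\rangle=\operatorname{tr}P(I-O^TO_0)+\operatorname{tr}P_0(I-O_0^TO)\ge\delta\|O-O_0\|_F^2.$$

By the Cauchy–Schwarz inequality, $\|O-O_0\|_F\le\sqrt n/16$, and hence $F(A^TO_0)\ge3n/8$.

For each fixed $T_0$, (F2) bounds the probability of this event by $e^{-c_1n^2}$ for an absolute constant $c_1>0$. By Lemma 5 and $\alpha\le\Phi$, the number of choices of $T_0$ is at most $\exp(Cn^2(\Phi+\alpha\log(1/\delta)))$. This is at most $e^{c_1n^2/2}$ when $c$ is small enough, and a union bound completes the proof. ∎

With limited precision, the dependence on $R$ can be removed at low densities. Suppose that all $p_l\le n^{-\beta}$ for a fixed $\beta>0$, and that weights and biases have $O(\log n)$ bits. There are then at most $\exp(O(n^2\alpha\log n))\le\exp(O(n^2\Phi))$ rectifier networks. By (6), each approximates at most a fraction $2^n(4\varepsilon)^{n^2/12}$ of the rotations within $\varepsilon$. In that range, the exponent in Theorem 1 has the optimal order among all such networks, regardless of their number of linear regions.

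## 7 Conclusion

We studied how accurately sparse layers can reproduce a dense one. First, we found that a random mask reaches error $e^{-\Theta(\Phi)}$, so that accuracy survives below the parameter count by a factor logarithmic in the depth. Second, we found that choosing the mask improves the exponent by at most a constant factor for most rotations, and that accuracy collapses when $\Phi$ falls below a constant. Third, we found that rectifier networks need exponentially many linear regions to do substantially better.

These results concern the existence of weights. The constants are very large, the saving requires additional depth, and we give no efficient algorithm for the fine-tuning. Choosing the mask can also still help for special targets, such as matrices that are already sparse. It remains open whether the transition occurs at a single critical value of $\Phi$, and whether a polynomial-time method can fine-tune a random mask below the parameter count.
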